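\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{No Positive Speed Is Safe for\\ Position-Free Single-Path Collection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed collection commonly moves each reading to a source along a single path. Simulations of monotonic filtering, a rule of this kind, show systematic underestimates in large moving networks. We prove that under worst-case motion no single-path rule escapes data loss. Consider devices that fill a square, have no positions or compass, and whose radio range and distance measurements have an arbitrarily small relative uncertainty. For every positive speed and every deterministic single-path algorithm, there is a large network moving at that speed in which a constant fraction of the readings taken at one instant never reach the source. The fraction and the device density depend only on the speed and the uncertainty. Randomized algorithms can be delayed for a time exponential in the diameter $D$ by motion that reacts to the location of a reading. In contrast, replication permits exact collection in $O(D)$ rounds at speeds up to a quarter of the radio range per round. Our algorithm for this is deterministic and self-stabilizing, and after an initial $O(D)$ rounds it never counts a device twice, whatever the topology does. It assumes synchronous rounds, identifiers in $\{1,\dots,U\}$, and known bounds on diameter and density. At fixed density its messages have $O((\log^* U)^4)$ words.
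\end{abstract}

\section{Introduction}

This paper shows that a basic design choice in distributed collection, keeping one copy of each reading, cannot withstand worst-case motion at any fixed speed unless devices have geometric information better than approximate distances. It also gives an algorithm that does withstand such motion.

Collection combines values held throughout a network into one result at a source device. It is a standard building block of aggregate computing \cite{viroli}, where it serves to count devices, total their resources and average their measurements. Sums are sensitive to duplication. Collection algorithms therefore hand each partial result to one neighbor, or divide it among several, and use distance estimates to steer it to the source.

Zainab, Audrito, Dasgupta and Beal showed that the basic algorithm can overshoot quadratically after a source switch \cite{ecas}, and that \emph{monotonic filtering} limits the count to $2N$ after a switch in a static network of $N$ devices \cite{source}. In their simulations of moving devices both algorithms undercount, and the deficit grows with speed and network size. They leave persistent perturbations to future work. Other rules reduce losses by choosing recipients more carefully \cite{list}. This raises the question of whether there is a rule, and a positive speed, for which collection remains correct in networks of every size.

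Existing results do not settle this. Aggregation with a single transmission per device can be impossible when an adversary controls the contacts \cite{bramas}, but such an adversary is far stronger than slow physical motion. When devices know their positions, routing tolerates a constant speed \cite{mls}. Hierarchies of flooding beacons maintain short routes under smooth mobility \cite{tschopp}, but a route that is short now may not remain so while data travels along it. Exact counting is known for general dynamic networks, in time at least linear in $N$ \cite{klo,berenbrink,castronuovo} or, under further diameter and stability conditions, in sublinear time \cite{jahja,hou}. Circulating tokens have been analyzed under random mobility \cite{census}, and duplicate-insensitive sketches give approximate sums \cite{nath}.

We answer the question for devices that fill a convex region, with radio ranges and distance measurements uncertain by a factor $1+\eps$. The answer has two parts.

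For single-path algorithms it is negative (Theorem \ref{tmain}). At every positive speed and for every $\eps>0$, a worst-case motion of a large network of bounded density keeps a constant fraction of the readings of one instant from the source forever. This holds for every deterministic algorithm, even one that instantly knows the whole graph, its history, and approximate distances between all pairs. Randomized algorithms suffer exponential delay against a reactive adversary. The networks used are otherwise benign: each snapshot is the same lattice graph up to relabeling, and flooding takes time linear in the diameter $D$. The proof surrounds a reading with slow nested vortices whose directions cannot be observed in time. Their speeds and strains do not accumulate across scales, but their rotations do, so the holder of the reading loses all sense of direction.

With replication the answer is positive (Theorem \ref{talg}). Given identifiers and bounds on density and diameter, \emph{multiscale filtering} computes exact totals in $O(D)$ rounds at speeds up to a quarter of the radio range per round. At fixed density its messages hold an almost constant number of words. Once its initial state is flushed, it counts no device twice under any sequence of topologies.

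Section \ref{sprel} sets up the model. Section \ref{svortex} constructs the vortices, and Section \ref{ssingle} proves the impossibility result. Section \ref{smulti} presents and analyzes multiscale filtering. Section \ref{sconc} discusses what remains open.

\section{Preliminaries}\label{sprel}

A set $V$ of $N$ devices operates in synchronous rounds $t=0,1,\dots$. Devices have distinct identifiers in $\{1,\dots,U\}$. At time $t$, device $i$ has a position $x_i(t)$ in the plane and takes a \emph{reading} $v_i(t)$. In round $t$ it broadcasts to its neighbors in a graph $G(t)$, updates its state, and moves to $x_i(t+1)$. Readings are combined by a commutative and associative operation $\oplus$ with a neutral element. The source is to learn totals $\bigoplus_{i\in V}v_i(t)$ with small delay. Counting is the case of addition with $v_i\equiv1$.

\subsection{Single-Path Collection}

In the algorithms of \cite{source}, each device $j$ selects a parent $c_j$ from distance estimates $\hat d$, and accumulates obey
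\[
a_i(t)=v_i(t)+\sum_{j\in C_i(t)}a_j(t-1).
\]
Here $C_i(t)$ consists of the neighbors $j$ with $c_j(t-1)=i$. Monotonic filtering further requires $\hat d_j(t-1)=\hat d_i(t)+1$. In either case an accumulate passes to at most one device. We retain only this feature.

\begin{definition}[Single-path algorithm]\label{dsingle}
The reading $v_i(t)$ is held by $i$ at time $t$. In each round, the holder of a reading keeps it, discards it, or passes it to one neighbor, alone or as part of an accumulate. The source can aggregate only readings that reach it. Decisions may depend on identifiers, and on the graphs and range estimates (defined below) of the entire network up to and including the current round. A randomized algorithm may also use coins.
\end{definition}

Control traffic is thus free and instantaneous. The algorithm has no positions, compass or odometer.

\subsection{Definitions and Assumptions}

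Our radio model is the quasi unit disk graph \cite{qudg}.

\begin{definition}[Swarm]\label{dswarm}
Let $\sigma,\eps\in(0,1/4]$ and let $\Delta,D$ be positive integers. A \emph{$(\sigma,\eps,\Delta,D)$-swarm} is a network that stays in a convex region $\Omega$ of diameter at most $D$ and obeys the following at all times.
\begin{enumerate}
\item Each device moves at most $\sigma$ per round.
\item Devices at distance at most $1$ are neighbors, and devices at distance more than $1+\eps$ are not. Every pair has a \emph{range estimate} within a factor $1+\eps$ of its distance.
\item Every point of $\Omega$ is within $1/8$ of a device, and every disk of radius $1$ contains at most $\Delta$ devices.
\end{enumerate}
\end{definition}

Our algorithm needs only the following weaker property.

\begin{assumption}\label{aflood}
There are positive integers $K,\Delta,D$ such that for all $t$:

(a) $|x_j(t+1)-x_i(t)|\le K$ if $j=i$ or $j$ is a neighbor of $i$ in $G(t)$;

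(b) all distances between devices are at most $D$, and every disk of radius $1$ contains at most $\Delta$ devices;

(c) a message held by $i$ at time $t$, and rebroadcast in every round by all who have it, reaches $j$ within $K\max\{1,|x_i(t)-x_j(t)|\}$ rounds.
\end{assumption}

\begin{lemma}\label{lflood}
Every swarm obeys Assumption \ref{aflood} with $K=4$.
\end{lemma}
\begin{proof}
Only (c) needs an argument. Suppose an informed device is at distance $\rho>1$ from $j$. Take the point at distance $7/8$ from it on the segment to $j$, and a device within $1/8$ of that point. This device is informed in the current round. It is within $\rho-3/4$ of $j$, and within $\rho-1/4$ after both move. Once the distance is at most $1$, one more round suffices. The total is at most $\lceil4(\rho-1)\rceil+1\le4\rho$.
\end{proof}

\section{Evolution of Hidden Vortices}\label{svortex}

We construct a motion directed against one reading, called the \emph{token}. Fix $\sigma,\eps\in(0,1/4]$ and put
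\begin{gather*}
\delta=\min\{\sigma,\eps\}/100,\qquad \Lambda=e^{2\delta},\qquad \eta=\delta/24,\\
k=\lceil16\delta^{-2}\ln(16/\delta)\rceil,\qquad L_\ell=8^\ell,\\
L=L_k,\qquad R=8L/\delta .
\end{gather*}
Identify the plane with $\mathbb C$, and let $\cB(z,r)$ be the closed disk with center $z$ and radius $r$. A bijection is \emph{$\Lambda$-bi-Lipschitz} if it and its inverse stretch distances by at most $\Lambda$.

\subsection{Twists and Rounding}

Let $\chi(s)$ equal $1$ on $[0,1]$, $2-s$ on $[1,2]$, and $0$ beyond. The \emph{twist} with center $z$, radius $r$ and angle $\alpha$ is
\[
\cT[z,r,\alpha](x)=z+e^{\ii\alpha\chi(|x-z|/r)}(x-z).
\]
It rotates $\cB(z,r)$ rigidly, is the identity outside $\cB(z,2r)$, and moves $x$ by at most $|\alpha||x-z|$. Its inverse is $\cT[z,r,-\alpha]$. In orthonormal polar frames its derivative is a shear of size at most $2|\alpha|$. Hence it preserves area and is $e^{2|\alpha|}$-bi-Lipschitz. That small strains can produce large rotations across many scales is a classical phenomenon, studied by John \cite{john}.

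A \emph{trap} is a square $[-A,A]^2$, where $A\ge R+42L$ is a multiple of $\eta$. It is tiled by square cells of side $\eta$. To keep devices evenly spread we use an argument of Lax \cite{lax}.

\begin{lemma}\label{lround}
Let $\Psi$ be an area-preserving, $2$-Lipschitz homeomorphism of a trap. There is a permutation $\psi$ of the cell centers with $|\psi(y)-\Psi(y)|\le3\eta$ for every center $y$. It fixes the center of every cell on which $\Psi$ is the identity.
\end{lemma}
\begin{proof}
Join a cell $Q$ to a cell $Q'$ if $\Psi(Q)\cap Q'$ has positive area. The image of any $n$ cells has area $n\eta^2$, so these cells are joined to at least $n$ cells. Hall's theorem gives a perfect matching. If $y,y'$ are the centers of matched cells, a point of the intersection is within $2\eta$ of $\Psi(y)$ and within $\eta$ of $y'$. A cell on which $\Psi$ is the identity is joined only to itself.
\end{proof}

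We fix one such permutation for each $\Psi$.

\subsection{The Motion}

A trap has one device per cell. Device $i$ has an \emph{apparent position} $y_i$, and between rounds the $y_i$ are exactly the cell centers. Devices $i,j$ are neighbors when $|y_i-y_j|\le\Lambda$, and their range estimate is $|y_i-y_j|$. Everything the algorithm observes is therefore determined by the apparent positions. The true positions are
\[
x_i=\Phi_{k+1}(y_i),\qquad \Phi_\ell=F_\ell\circ\dots\circ F_1,
\]
where the maps $F_1,\dots,F_{k+1}$ start as the identity. Let $q=q_0$ be the apparent position of the token's holder, and let $q_\ell=\Phi_\ell(q)$. A discarded token is treated as staying with its last holder.

For $\ell\le k$, divide time into \emph{level-$\ell$ epochs} of $L_\ell$ rounds. Each has a sign $\xi_\ell\in\{-1,1\}$ and a center $z_\ell$, which is the value of $q$ when the epoch begins. Level-$k$ epochs are called \emph{blocks}, and also serve as the epochs of level $k+1$. When a block begins with $q=p$, choose $b$ with $|b-p|=L$ and
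\begin{equation}\label{eb}
(e^{\ii\delta}-1)(p-b)=-2L\sin(\delta/2)\,p/|p| .
\end{equation}
If $p=0$, take $b=L$. Each round has three steps.

\emph{1) Hop.} The algorithm passes or keeps the token. This changes $q$ by a vector $u$ with $|u|\le\Lambda$.

\emph{2) Twist.} The maps are replaced as follows:
\begin{align*}
F_\ell&\leftarrow\cT[q_\ell,6L_\ell,\xi_\ell\delta/L_\ell]\circ F_\ell\qquad(\ell\le k),\\
F_{k+1}&\leftarrow\cT[b,16L,\delta/L]\circ F_{k+1}.
\end{align*}
A twist fixes its center, so $q_0,\dots,q_k$ do not change.

\emph{3) Disclosure.} If some epoch ends with this round, the levels whose epochs end are $1,\dots,h$ for some $h$. Let $\Psi=\Phi_h$. Replace each $y_i$ by $\Psi(y_i)$ and reset $F_1,\dots,F_h$ to the identity. This changes no true position. Then \emph{round} the $y_i$ to cell centers by Lemma \ref{lround}, moving each by at most $3\eta$.

Apparent positions change only in step 3, and $\Phi_h$ does not depend on the signs of levels above $h$. This gives the key property:

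\smallskip
\noindent\textbf{(H)} \emph{The apparent positions up to the start of a round are determined by the earlier hops and the signs of the epochs that have already ended.}
\smallskip

Define inner and outer disks by
\[
I_\ell=\cB(z_\ell,4L_\ell),\qquad O_\ell=\cB(z_\ell,14L_\ell)\qquad(\ell\le k),
\]
and $I_{k+1}=\cB(b,16L)$, $O_{k+1}=\cB(b,32L)$. Call a block \emph{interior} if it begins with $|p|\le A-40L$. In that case $O_{k+1}$ is at distance at least $7L$ from the boundary of the trap. The next lemma shows that strains do not accumulate, and that Lemma \ref{lround} applies in step 3.

\begin{lemma}\label{lgeom}
Throughout an interior block, for all signs and hops, the following hold.

(i) For $\ell\le k$, both $q_{\ell-1}$ and $q_\ell$ lie in $\cB(z_\ell,2L_\ell)$.

(ii) Each $F_\ell$ is the identity outside $O_\ell$. On $I_\ell$ it is a rigid motion whose rotation angle is the sum of the angles of its twists.

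(iii) $O_{\ell-1}\subset I_\ell$ for $2\le\ell\le k+1$, and every composition $F_\ell\circ F_{\ell-1}\circ\dots\circ F_j$ is area-preserving and $\Lambda$-bi-Lipschitz.
\end{lemma}
\begin{proof}
We use induction over the steps. We strengthen (i) as follows: the distances of $q_{\ell-1}$ and $q_\ell$ from $z_\ell$ are at most the total length of the hops and roundings of $q$ in the current level-$\ell$ epoch. This length is at most $(\Lambda+3\eta)L_\ell\le2L_\ell$.

\textbf{Proof of (i):} When the epoch begins, $F_1,\dots,F_\ell$ are the identity, so $q_{\ell-1}=q_\ell=z_\ell$. Twists do not move these points. Neither does the first half of a disclosure with $h<\ell$. Suppose a hop or a rounding moves $q_0$ by $u$. If it moves $q_{\ell-1}$ by a distance $|u|$, the strengthened bound persists for $q_{\ell-1}$, so its old and new values lie in $I_\ell$. As $F_\ell$ is rigid there, $q_\ell$ also moves by $|u|$. (A map just reset is rigid everywhere.) Induction on $\ell$ completes the step.

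\textbf{Proof of (ii):} The map $F_{k+1}$ is itself a twist about $b$, so let $\ell\le k$. Before a twist, every $x\in I_\ell$ obeys
\[
|F_\ell(x)-q_\ell|=|x-q_{\ell-1}|\le6L_\ell .
\]
Thus the new twist rotates $F_\ell(I_\ell)$ rigidly. It is the identity outside $\cB(q_\ell,12L_\ell)\subset O_\ell$.

\textbf{Proof of (iii):} For $\ell\le k$, the point $z_{\ell-1}$ is a value taken by $q_{\ell-1}$ in the current level-$\ell$ epoch. Hence $|z_{\ell-1}-z_\ell|\le2L_\ell$, and $2+14/8<4$ gives the inclusion. For $\ell=k+1$ it follows from $|z_k-b|=L$.

Each $F_\ell$ is composed of twists whose angles total at most $\delta$ in absolute value. It is therefore area-preserving and $\Lambda$-bi-Lipschitz. Suppose $\Psi=F_{\ell-1}\circ\dots\circ F_j$ has these properties too. By the inclusions, $\Psi$ is the identity outside $I_\ell$ and maps $I_\ell$ onto itself. So $F_\ell\circ\Psi$ equals $\Psi$ followed by a rigid motion on $I_\ell$, and equals $F_\ell$ elsewhere. Cutting any segment at the boundary of $I_\ell$ shows that $F_\ell\circ\Psi$ is $\Lambda$-Lipschitz. The same argument with the disk $F_\ell(I_\ell)$ applies to its inverse.
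\end{proof}

Next we show that the speeds of the levels do not accumulate either. A trap is \emph{idle} when its maps are the identity and its devices stand still.

\begin{lemma}\label{lswarm}
Tile a square of diameter at most $D$ by translated traps, and define links and range estimates between all devices from their apparent positions as above. Suppose that at all times each trap is idle or runs an interior block. Then the network is a $(\sigma,\eps,\Delta,D)$-swarm with $\Delta=O(\delta^{-2})$. A device in a corner cell never moves, and never holds a token during such a block.
\end{lemma}
\begin{proof}
Each trap's map is the identity near its boundary. The maps thus join into a $\Lambda$-bi-Lipschitz homeomorphism of the square. Since $\Lambda^2\le1+\eps$, condition 2 of Definition \ref{dswarm} holds. Every point is within $\Lambda\eta<1/8$ of a device, and devices are at least $\eta/\Lambda$ apart. This gives condition 3. The token stays in $I_1\subset O_{k+1}$, and by Lemma \ref{lround} rounding fixes the corner cells. This gives the last assertion.

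It remains to bound the speed. Consider a device at apparent position $y$, and let $\rho=|y-q|$ after the hop. Perform the replacements of step 2 in the order $k+1,k,\dots,1$. The first moves the device by at most $(\delta/L)\,32L=32\delta$. For $\ell\le k$, Lemma \ref{lgeom} gives
\[
\rho/\Lambda\le|\Phi_\ell(y)-q_\ell|\le\Lambda\rho .
\]
The level-$\ell$ twist therefore moves $\Phi_\ell(y)$ by at most $\delta\Lambda\rho/L_\ell$, and does not move it unless $0<\rho\le12\Lambda L_\ell$. The maps above level $\ell$, already updated, together enlarge this by at most $\Lambda$. These levels contribute at most
\[
\Lambda^2\delta\rho\sum_{\ell:\,L_\ell\ge\rho/(12\Lambda)}\frac1{L_\ell}\le\frac{96}{7}\Lambda^3\delta\le15\delta .
\]
Rounding adds at most $3\Lambda\eta\le\delta$. The speed is at most $48\delta\le\sigma$.
\end{proof}

\section{Readings Under Single-Path Collection}\label{ssingle}

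We now show that the token cannot steer. A \emph{token strategy} chooses each hop from the earlier hops, the signs of the epochs that have ended, and possibly private coins. By (H), this includes everything a single-path algorithm can do in one trap. At the two ends of a block all maps are the identity, so apparent and true positions agree.

\begin{lemma}\label{ldrift}
Suppose an interior block takes the token from $p$ to $p'$. Then $|p'-p|\le2L$. If $|p|\ge R$ and the signs in the block are independent and uniform, then every token strategy obeys
\[
\E|p'|\le|p|-\delta L/4 .
\]
\end{lemma}
\begin{proof}
Number the rounds of the block $t=0,\dots,L-1$, and let $u(t)$ be the hop in round $t$. By Lemma \ref{lgeom}, this hop moves $q_k$ by $e^{\ii\Theta(t)}u(t)$, where
\[
\Theta(t)=\sum_{\ell=1}^k\xi_\ell(t)\theta_\ell(t),\qquad
\theta_\ell(t)=\delta\,\frac{t\bmod L_\ell}{L_\ell},
\]
and $\xi_\ell(t)$ is the sign of the level-$\ell$ epoch containing $t$. Put $w=\sum_t e^{\ii\Theta(t)}u(t)$. Before the last disclosure, $q_k$ changes only through hops and roundings. The last disclosure rotates it by $\delta$ about $b$ and rounds once more. Hence
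\begin{equation}\label{edisp}
p'-p=(e^{\ii\delta}-1)(p-b)+e^{\ii\delta}w+\zeta,
\end{equation}
with $|\zeta|\le3\eta L=\delta L/8$. In particular, $|p'-p|\le(\delta+\Lambda+\delta/8)L\le2L$.

The epochs containing $t$ have not ended when $u(t)$ is chosen. Their signs are therefore independent of $u(t)$, and
\[
\E\bigl[e^{\ii\Theta(t)}u(t)\bigr]=\E[u(t)]\prod_{\ell=1}^k\cos\theta_\ell(t).
\]
If the base-$8$ digit of $t$ with weight $8^{\ell-1}$ is at least $4$, then $\theta_\ell(t)\ge\delta/2$. For uniform $t$, these $k$ digit conditions are independent and each has probability $1/2$. Using $\cos s\le e^{-s^2/2}$ on $[0,\pi/2]$, we obtain
\begin{align*}
|\E w|&\le\Lambda L\Bigl(\frac{1+\cos(\delta/2)}2\Bigr)^k=\Lambda L\cos^{2k}(\delta/4)\\
&\le2Le^{-k\delta^2/16}\le\delta L/8 .
\end{align*}
By (\ref{eb}), the first term of (\ref{edisp}) points to the origin and has length at least $3\delta L/4$. Thus $\E\langle p'-p,p/|p|\rangle\le-\delta L/2$. Finally,
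\[
|p'|\le|p|+\Bigl\langle p'-p,\frac p{|p|}\Bigr\rangle+\frac{|p'-p|^2}{2|p|},
\]
and the last term is at most $2L^2/R=\delta L/4$.
\end{proof}

Against a deterministic algorithm the random signs can be eliminated.

\begin{lemma}\label{lgame}
Suppose the token starts within $R$ of the center of the trap. There is a rule that selects each sign just before the disclosure ending its epoch, using only the play so far in that trap, such that for all hops every block begins with $|p|\le R+2L$. In particular, every block is interior.
\end{lemma}
\begin{proof}
Consider a block with $R\le|p|\le R+2L$ as a game. One player chooses the hops. The other announces each sign just before the disclosure ending its epoch, and wins if $|p'|\le|p|$. By (H) this is a well-defined finite game of perfect information, so one player has a winning strategy. A winning strategy for the first player would be a token strategy with $|p'|>|p|$ for all signs, contrary to Lemma \ref{ldrift}. We may therefore use a winning strategy of the second player. In a block with $|p|<R$, any signs give $|p'|\le R+2L$.
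\end{proof}

These lemmas yield our main theorem.

\begin{theorem}\label{tmain}
Let $\sigma,\eps\in(0,1/4]$ and $\delta=\min\{\sigma,\eps\}/100$. There are $\kappa=\kappa(\delta)>0$,
\[
\Delta=O(\delta^{-2})\quad\text{and}\quad D_0=\exp\bigl(O(\delta^{-2}\log(1/\delta))\bigr)
\]
such that the following hold for all $D\ge D_0$. Each network below is a $(\sigma,\eps,\Delta,D)$-swarm in a square, with $N=\Theta(D^2/\delta^2)$ devices and a stationary source.

(i) For every deterministic single-path algorithm, there is a swarm in which at least $\kappa N$ of the readings taken at time $0$ never reach the source.

(ii) For every such algorithm and every integer $T\ge1$, there is a swarm in which, for every $t$, at least $\lfloor\kappa N/T\rfloor$ of the readings taken at time $t$ have not reached the source by time $t+T$.

(iii) There is a randomized adversary that observes which device holds one chosen reading of time $0$, and generates a swarm with the following property. For every randomized single-path algorithm and every integer $T\ge1$, that reading reaches the source by time $T$ with probability at most $5Te^{-\kappa D}$.
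\end{theorem}
\begin{proof}
Let $A$ be the least multiple of $\eta$ with $A\ge R+42L$, and let $D_0=3A$. Tile a square by $n^2$ traps, where $n=\lfloor D/(3A)\rfloor$. Its diameter is at most $D$, and $N=n^2(2A/\eta)^2$. The source is the device in a corner cell.

\textbf{Proof of (i):} In each trap, take as token the time-$0$ reading of a device whose cell touches the center. Apply the rule of Lemma \ref{lgame} in all traps at once. By (H), the algorithm's hops in each round are determined by the signs already selected, so this defines all hops and signs inductively. The resulting signs fix a true motion. On this motion the algorithm makes the same observations, and hence the same hops. By Lemma \ref{lswarm} the motion is a swarm, and none of the $n^2$ tokens reaches the source.

\textbf{Proof of (ii):} Let $T'\le2LT$ be the least multiple of $L$ exceeding $T$. Form $T'$ groups of $\lfloor n^2/T'\rfloor$ traps, leaving any others idle. Group $s\in\{0,\dots,T'-1\}$ is idle until time $s$. At times $s,s+T',s+2T',\dots$, each of its traps takes as a new token the current reading of a device whose cell touches its center. This is permissible because its maps are the identity at these times. The argument for (i) confines each token for $T'$ rounds. Parts (i) and (ii) thus hold for any $\kappa\le(\eta/2A)^2/(2L)$.

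\textbf{Proof of (iii):} Use instead one trap, with $A$ the least multiple of $\eta$ that is at least $D/3$. Start the token in a cell touching the center, and draw each sign secretly and uniformly when its epoch begins. Let $p_j$ be the token's position after $j$ blocks. Stop this sequence, and leave the trap idle, once $|p_j|>A-40L$. The token cannot reach the source before then.

Let $\gamma=\delta/(16L)$ and $X_j=e^{\gamma|p_j|}$. Suppose the sequence has not stopped and $|p_j|\ge R$. Lemma \ref{ldrift} and the bound $e^s\le1+s+s^2$ for $|s|\le1$ give, conditionally on the past,
\[
\E X_{j+1}\le X_j\,(1-\gamma\delta L/4+4\gamma^2L^2)=X_j .
\]
If $|p_j|<R$, then $X_{j+1}\le e^{\gamma(R+2L)}\le2$. Hence $\E X_j\le2(j+1)$. By Markov's inequality, the probability of stopping within $T$ blocks is at most
\[
2(T+1)e^{-\gamma(A-40L)}\le5Te^{-\gamma D/3}.
\]
It suffices to take $\kappa\le\gamma/3$.
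\end{proof}

By (ii) with $T=\lfloor\kappa N\rfloor$, one motion delays the total of \emph{every} instant by $\Omega(D^2)$ rounds, although flooding takes at most $4D$ rounds by Lemma \ref{lflood}. The proof does not use aggregation, so it also applies to single-copy packet routing.

Parts (i) and (ii) extend to deterministic multi-path rules that use the same information and divide readings into nonnegative shares, with ``reach the source'' replaced by ``reach the source in full.'' To see this, let the token pass from its holder to the device of least identifier that receives a positive share from it, counting a retained share as received. This is a single-path rule. At every time, a positive share is with the token or has been discarded. We claim no lower bound on the size of that share.

For fixed $\eps$ and large $D$, the bound on $D_0$ shows that a speed of order $\sqrt{\log\log D/\log D}$ already defeats every deterministic single-path algorithm, at density $O(\log D)$. The next result shows that this speed cannot be lowered to a negative power of $D$.

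\begin{proposition}\label{pslow}
Let $D\ge2$ and $n=\lceil\sqrt{\log_2D}\,\rceil$. Some deterministic algorithm in the sense of Definition \ref{dsingle} delivers every reading within $9^nD$ rounds in every swarm with $\sigma\le18^{-n}/8$.
\end{proposition}
\begin{proof}
Let $\Gamma=D^{1/n}\le2^n$. We show by induction on $s\le n$ that a reading can be passed in at most $(9\Gamma)^s$ rounds between devices initially within distance $\Gamma^s$. For $s=0$ one hop suffices. Otherwise put $r=\Gamma^{s-1}$, cut the segment between the devices into $\lceil8\Gamma\rceil\le9\Gamma$ equal pieces, and take a device within $1/8$ of each cut. This gives a chain whose steps have length at most $3r/8$. The algorithm can therefore find a chain of at most $9\Gamma$ steps with range estimates at most $(1+\eps)3r/8$. Their true lengths are at most $3r/4$. In $(9\Gamma)^s$ rounds they grow by at most $2\sigma9^s\Gamma r\le r/4$. The induction hypothesis thus applies to each step in turn.
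\end{proof}

\section{Accumulates Under Multiscale Filtering}\label{smulti}

A flood needs no sense of direction. We therefore flood accumulates, but let only one named device add each of them. To keep messages short, the devices that own accumulates, called \emph{leaders}, are thinned as the floods grow. Floods at geometric scales were used for routing in \cite{tschopp}. Here we must also control the motion that occurs while a scale is being processed. The thinning uses the standard ruling set construction of \cite{aglp}.

\begin{lemma}\label{lruling}
There is an absolute constant $c_0$ with the following property. Let $B\ge2$ and $m\ge c_0(\log B+\log^*U)$. On graphs of degree at most $B$ with distinct identifiers in $\{1,\dots,U\}$, one can define a map $\pi$ on the vertices such that its fixed points are pairwise nonadjacent, $\pi(u)$ is a fixed point within $m$ edges of $u$, and $\pi(u)$ depends only on the subgraph induced by the vertices within $m$ edges of $u$.
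\end{lemma}
\begin{proof}
Linial's algorithm \cite{linial} properly colors such a graph with $O(B^2)$ colors in $O(\log^*U)$ rounds of communication between neighbors. Process the $O(\log B)$ bits of the colors in turn. At each bit, a surviving vertex with bit $1$ that has a surviving neighbor with bit $0$ withdraws and points to the least such neighbor. Adjacent vertices differ in some bit, so they cannot both survive. A pointer leads to a vertex that withdraws later or never. Following pointers from $u$ thus reaches a survivor $\pi(u)$ in $O(\log B)$ steps. All of this depends on a neighborhood of radius $O(\log B+\log^*U)$.
\end{proof}

\subsection{The Algorithm}

Devices know $K,\Delta,D$ and $U$. Put
\[
J=17K^6m,\qquad B=49\Delta J^2,
\]
where $m$ is the least positive integer with $m\ge c_0(\log B+\log^*U)$. Since $\log B$ grows only logarithmically in $m$, we have $m=O(\log(2K\Delta)+\log^*U)$. Let $h\ge0$ be the least integer with $2^hJ\ge D$.

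At the start of a \emph{flood}, every device empties its buffer and every leader inserts one record labeled with its identifier. In each round, a device broadcasts its buffer and merges in the buffers it accepts. It keeps one record per label, and only the $B$ smallest labels.

A \emph{cycle} begins with every device $i$ becoming a leader and setting $a_i$ to its current reading. Stages $\ell=0,\dots,h-1$ follow. With $r=2^\ell$, stage $\ell$ consists of three floods.
\begin{enumerate}
\item For $Kr$ rounds, leaders flood their identifiers. Each leader then lists the labels in its buffer. Let $H_\ell$ be the graph joining two leaders if either lists the other.
\item For $4K^3mr$ rounds, leaders flood their lists. Each leader $u$ computes its parent $\pi(u)$ by applying Lemma \ref{lruling} to the graph described by the lists it holds. If that graph violates the degree bound, it sets $\pi(u)=u$.
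\item For $12K^5mr$ rounds, leaders flood $(u,\pi(u),a_u)$. A leader $u$ remains one only if $\pi(u)=u$. It then replaces $a_u$ by the $\oplus$ of the accumulates in its buffer that name $u$ as parent.
\end{enumerate}
In a final flood of $3KD$ rounds the remaining leaders send $(u,a_u)$. Every device then outputs the $\oplus$ of the accumulates in its buffer. Since all devices obtain an output, source switches have no effect. Stage $\ell$ lasts at most $2^\ell J/K$ rounds, so the length $P$ of a cycle obeys
\[
3KD\le P\le5KD .
\]

Each device tracks its place in the cycle with a clock $\tau_i\in\{0,\dots,P-1\}$, and stamps its broadcasts with it. A device whose clock is $0$ begins a new cycle before broadcasting. Let $\mu$ be the least clock among device $i$ and its current neighbors. If $\mu<\tau_i$, the device empties its buffer and ceases to be a leader. In all cases it \emph{accepts only buffers stamped $\mu$}, completes round $\mu$ of the cycle, and sets
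\begin{equation}\label{eclock}
\tau_i(t+1)=(\mu+1)\bmod P .
\end{equation}
Clock rules of this kind go back to \cite{adg}. The acceptance test adapts the filter of \cite{source}, with the age of the data in place of the distance estimate. Finally, a timer resets the output to the neutral element if it has not been rewritten for $P$ rounds.

\subsection{Analysis}

Call $t-\tau_i(t)$ the \emph{origin} of the state of $i$ at time $t$. The first lemma makes no assumption on the network.

\begin{lemma}\label{lsafe}
For every initial state and every sequence of graphs, an output written at time $t_0+P$ with $t_0\ge0$ equals $\bigoplus_{j\in S}v_j(t_0)$ for some set $S\subseteq V$.
\end{lemma}
\begin{proof}
A device that changes origin erases its buffer, and it accepts records only from its new origin. The output therefore derives only from states with origin $t_0$. The leaders among these began a cycle at time $t_0$ and have kept that origin since. Each creates at most one record per flood.

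We claim that at the start of each stage, and of the final flood, these leaders hold $a_u=\bigoplus_{j\in S_u}v_j(t_0)$ with pairwise disjoint sets $S_u$. Initially $S_u=\{u\}$. In a stage, each leader names one parent, and that parent holds at most one copy of its record. Each old set thus enters at most one new set, at most once. This proves the claim. The output combines records of distinct leaders, and the lemma follows.
\end{proof}

\begin{lemma}\label{lexact}
Under Assumption \ref{aflood}, if all clocks are $0$ at time $t_0$, then every device outputs $\bigoplus_{j\in V}v_j(t_0)$ at time $t_0+P$.
\end{lemma}
\begin{proof}
Equal clocks remain equal, so all buffers are accepted. Let $t_\ell$ be the start of stage $\ell$, and $t_h$ the start of the final flood. We prove two statements by induction on $\ell$. At time $t_\ell$, the sets $S_u$ of Lemma \ref{lsafe} partition $V$, and every disk of radius $2^\ell J$ contains at most $B$ leaders.

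For $\ell=0$, a disk of radius $J$ is covered by $4J^2$ unit squares, and so holds at most $4\Delta J^2\le B$ devices. Suppose both statements hold for some $\ell<h$, and let $r=2^\ell$.

\textbf{No buffer overflows:} By Assumption \ref{aflood}(a), neither a record nor a device travels more than $Jr$ during the stage. All records reaching a device thus come from leaders that, at time $t_\ell$, were within $Jr$ of its current position. There are at most $B$ of them. No record is dropped, so Assumption \ref{aflood}(c) applies to each.

\textbf{Every parent is reached:} Leaders within distance $r$ at time $t_\ell$ hear each other in the first flood, and are adjacent in $H_\ell$. Conversely, adjacent leaders were within $2K^2r\le Jr$ at time $t_\ell$. Hence $H_\ell$ has degree at most $B$.

Consider two leaders within $m$ edges in $H_\ell$. When the second flood starts, their distance is at most
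\[
2K^2mr+2K\cdot Kr\le4K^2mr,
\]
so they receive each other's lists. Every leader thus computes the value of $\pi$ that Lemma \ref{lruling} gives for $H_\ell$. When the third flood starts, their distance is at most
\[
4K^2mr+2K\cdot4K^3mr\le12K^4mr .
\]
Each record therefore reaches its parent, which remains a leader. The new sets again partition $V$.

\textbf{Leaders remain sparse:} The remaining leaders are nonadjacent in $H_\ell$, so they were more than $r$ apart at time $t_\ell$. Those in a disk of radius $2Jr$ at time $t_{\ell+1}$ were in the concentric disk of radius $3Jr$ at time $t_\ell$. Comparing areas of disjoint disks of radius $r/2$, there are at most $(6J+1)^2\le B$ of them. This completes the induction.

As $2^hJ\ge D$, at most $B$ leaders remain at time $t_h$. The final flood delivers all their records to every device.
\end{proof}

\begin{lemma}\label{lclock}
Under Assumption \ref{aflood}, from any initial state, all clocks agree from time $3KD$ on.
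\end{lemma}
\begin{proof}
By (\ref{eclock}), $\tau_j(t+1)\le\tau_i(t)+1$ whenever $j$ is $i$ or a neighbor of $i$. Assumption \ref{aflood}(c) then gives
\begin{equation}\label{emin}
\max_j\tau_j(t+KD)\le\min_i\tau_i(t)+KD .
\end{equation}
If no clock wraps to $0$ in these $KD$ rounds, the least clock grows by one per round, and (\ref{emin}) forces agreement. So either the clocks agree at time $KD$, or some clock is $0$ at a time $s\le KD$. In the latter case all clocks are at most $KD$ at time $s+KD$. Since $P>2KD$, none wraps in the next $KD$ rounds, and they agree at time $s+2KD$.
\end{proof}

A \emph{word} is an identifier, a clock value or an accumulate.

\begin{theorem}\label{talg}
Multiscale filtering with parameters $K,\Delta,D,U$ is deterministic and has period $P\le5KD$. For fixed $K$, its messages and the state kept between rounds have $O(\Delta^2(\log2\Delta+\log^*U)^4)$ words. From any initial state, the following hold.

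(i) For every sequence of graphs and every $t\ge2P$, the output of each device at time $t$ is $\bigoplus_{j\in S}v_j(t_0)$ for some $S\subseteq V$ and some $t_0\in(t-2P,t-P]$. In particular, a count never exceeds $N$ at these times.

(ii) Under Assumption \ref{aflood}, this holds with $S=V$ for all $t\ge3P$. In particular, it does so in every $(\sigma,\eps,\Delta,D)$-swarm, with $K=4$.
\end{theorem}
\begin{proof}
A buffer has at most $B$ records of $O(B)$ words, which gives the size bound. At a time $t\ge2P$, an output is either neutral, corresponding to $S=\emptyset$, or was written at a time in $(t-P,t]$. Lemma \ref{lsafe} then gives (i). By Lemma \ref{lclock}, all clocks are $0$ at some time before $2P$ and every $P$ rounds afterwards. Lemma \ref{lexact} then gives (ii).
\end{proof}

The delay $O(D)$ is of optimal order whenever some device is at distance $\Omega(D)$ from the source, since information travels at most $K$ per round. Theorem \ref{talg} holds for every execution, so it covers motion that reacts to the algorithm, including all the swarms of Theorem \ref{tmain}.

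\section{Conclusion}\label{sconc}

When devices have only connectivity and approximate ranges, no choice of parents, filters or distance estimates makes single-path collection safe against worst-case motion at a speed independent of network size. Flooding each accumulate to a named parent removes the obstruction. Given identifiers and bounds on density and diameter, it yields exact totals at constant speed, and after stabilization it can only omit readings when connectivity fails.

Both results are asymptotic. The networks of Theorem \ref{tmain} are very large at small speeds, so the theorem does not predict the losses in the simulations of \cite{source}. The constant in the buffer size of Theorem \ref{talg} is also large. It remains open to locate the single-path speed limit between $\exp(-O(\sqrt{\log D}))$ and $O(\sqrt{\log\log D/\log D})$. Our lower bound also leaves open approximate multi-path collection, and randomized single-path collection when the motion is independent of the algorithm's coins.

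\end{document}
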